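\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the stochastic representation of Sarmanov copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bivariate Sarmanov copula adds a product of two kernels to the independence copula. For nonzero Lipschitz kernels that vanish at $0$ and $1$, Blier-Wong (2026) showed that these copulas are mixtures of product distributions indexed by a Bernoulli pair. The existing argument computes the distribution of the mixture, and it needs a separate analysis of the copula density to see that every admissible parameter is reached. We replace both steps by one change of basis. In the new basis, a function of one variable is nondecreasing exactly when its two coefficients are nonnegative, and the four coefficients of the copula are the Bernoulli probabilities. The representation and its converse follow in a few lines, with no moment calculation, bivariate density or case distinction. For the same kernels, the argument shows in every dimension that nonnegativity of the Bernoulli weights is necessary as well as sufficient. We also give a short proof of the known sharp bivariate bounds $|\rho_S|\le 3/4$ and $|\tau|\le 1/2$.
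\end{abstract}

\noindent\textbf{Keywords}: Sarmanov copulas, Stochastic representation, Bernoulli mixtures, Admissibility, Spearman's rho, Kendall's tau

\section{Introduction}

Copulas let a modeller choose the dependence between random variables without committing to their marginal distributions; see \cite{nelsen} for an introduction. A $d$-copula is the cumulative distribution function (cdf) of a vector of $d$ standard uniform random variables. For a function $K$ on $[0,1]^d$ and a box $B$, let $V_K(B)$ be the number obtained by taking the increment of $K$ along each side of $B$ in turn. Copulas are $d$-increasing, which means that all these numbers are nonnegative. For $d=2$, this says that
\begin{equation}\label{eq:increasing}
u\mapsto C(u,v')-C(u,v)\quad\text{is nondecreasing whenever } v\le v'.
\end{equation}
When a family is defined by a formula, this is usually the one condition that takes work to check.

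The family that goes back to Farlie \cite{farlie} and Sarmanov \cite{sarmanov} consists of the functions
\begin{equation}\label{eq:sarmanov}
C_a(u_1,u_2)=u_1u_2+a\,g_1(u_1)g_2(u_2),\qquad (u_1,u_2)\in[0,1]^2.
\end{equation}
Throughout, the kernels $g_1$ and $g_2$ are nonzero Lipschitz functions that vanish at $0$ and $1$, and $a\in\mathbb R$ is called admissible if $C_a$ is a copula. The kernel $u(1-u)$ gives the Farlie--Gumbel--Morgenstern (FGM) copulas. In \cite{huang}, the authors find the admissible parameters for two extensions of that kernel. General kernels are treated in \cite{lee,rodriguez}, and the case $g_1=g_2$ in \cite{amblard}.

A more recent line of work describes these copulas through latent variables. The authors of \cite{bw2022} identify FGM copulas with mixtures indexed by Bernoulli vectors with means $1/2$, and \cite{bw2024} extends the construction to Huang--Kotz kernels. Blier-Wong \cite[Theorem 1]{bw2026} gives such a mixture for general kernels and concludes that every admissible $C_a$ arises in this way. The representation has since been applied to collective risk models \cite{bw2026b}.

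The proof in \cite{bw2026} starts from a Bernoulli pair and computes the cdf of the mixture by expanding an expectation. So does the shorter calculation used for Theorem 3 of that paper, which is the simplest earlier proof known to us. Neither calculation applies until the Bernoulli pair is known to exist. To reach every admissible $a$, one must also find the admissible interval from the copula density and compare it with the interval allowed by the Bernoulli constraints.

We work in the opposite direction. We express $u$ and $g_k(u)$ through the two mixture components and substitute into \eqref{eq:sarmanov}. The resulting identity holds for every real $a$, and its coefficients are the Bernoulli weights. A one-variable lemma then shows both that the components are cdfs and that a copula cannot have a negative weight. The forward calculation becomes a single substitution, and the separate admissibility analysis disappears; the second of these is the main saving. The only analytic fact we need is that an absolutely continuous function on $[0,1]$ is nondecreasing if and only if its derivative is nonnegative almost everywhere (a.e.).

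The bivariate representation, including the choice of components and weights, is due to \cite{bw2026}; our contribution is the proof. Its ingredients have relatives elsewhere. Taking the two edges of a planar cone as a basis is the idea behind the fact that a nonnegative matrix of rank two has nonnegative rank two \cite{cohen}. Testing positivity one factor at a time is familiar from tensor products with a simplex \cite{namioka}. Changes of basis between orthogonal expansions and mixture forms of copula densities appear in \cite{matrices}.

Section \ref{sec:bivariate} proves the lemma and states the representation and the bounds on rank correlations. Section \ref{sec:multivariate} carries the argument to dimension $d$, and Section \ref{sec:conclusion} concludes. The two bivariate theorems are proved in Appendix \ref{app:proofs}, and Appendix \ref{app:comparison} compares these proofs with the earlier ones.

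\section{Sarmanov copulas and a change of basis}\label{sec:bivariate}

\subsection{Kernels and mixture components}\label{ss:kernels}

A \emph{kernel} is an absolutely continuous function $g:[0,1]\to\mathbb R$, not identically zero, with $g(0)=g(1)=0$ and $\phi=g'\in L^\infty([0,1])$. These are the assumptions of \cite{bw2026}, and they describe the same functions as in the introduction. Since $\phi$ integrates to zero and is not zero a.e., we may define
$$\Lambda=\frac1{\esssup\phi}>0,\qquad \lambda=\frac1{\essinf\phi}<0,\qquad \pi=\frac{\Lambda}{\Lambda-\lambda}\in(0,1).$$
The two components attached to $g$ are
\begin{equation}\label{eq:components}
F_{[0]}(u)=u-\Lambda g(u),\qquad F_{[1]}(u)=u-\lambda g(u).
\end{equation}
Solving these two linear equations for $u$ and $g(u)$ gives
\begin{equation}\label{eq:basis}
u=(1-\pi)F_{[0]}(u)+\pi F_{[1]}(u),\qquad \Lambda g(u)=\pi\left(F_{[1]}(u)-F_{[0]}(u)\right).
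\end{equation}

\begin{lemma}\label{lem:cone}
Let $g$ be a kernel and $\alpha,\beta\in\mathbb R$. Then $\alpha F_{[0]}+\beta F_{[1]}$ is nondecreasing if and only if $\alpha\ge0$ and $\beta\ge0$.
\end{lemma}

\begin{proof}
The derivative is $\ell(\phi)$, where $\ell(s)=\alpha(1-\Lambda s)+\beta(1-\lambda s)$. Since $\ell$ is affine, $\ell(\phi)\ge0$ a.e.\ if and only if $\ell$ is nonnegative at $\essinf\phi$ and at $\esssup\phi$. Its values there are $\ell(1/\lambda)=\alpha/(1-\pi)$ and $\ell(1/\Lambda)=\beta/\pi$.
\end{proof}

In particular, $F_{[0]}$ and $F_{[1]}$ are nondecreasing. They are continuous and run from $0$ to $1$, so they are cdfs on $[0,1]$.

\subsection{Main result: the representation and its converse}

We add a subscript $k$ to the objects attached to a kernel $g_k$, and we write $w_k(0)=1-\pi_k$ and $w_k(1)=\pi_k$. For $\theta\in\mathbb R$, let
\begin{equation}\label{eq:table}
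p_{ij}=w_1(i)w_2(j)+(-1)^{i+j}\pi_1\pi_2\theta,\qquad i,j\in\{0,1\}.
\end{equation}
When its entries are nonnegative, this table is the probability mass function (pmf) of a Bernoulli pair with means $\pi_1,\pi_2$ and covariance $\pi_1\pi_2\theta$, which is the parametrization of \cite{bw2026}. Part (i) below is Theorem 1 of that paper, and part (ii) is the converse stated alongside it. Both are proved in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $g_1,g_2$ be kernels, let $\theta\in\mathbb R$, and put $a=\Lambda_1\Lambda_2\theta$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that every $p_{ij}$ is nonnegative, and let $(I_1,I_2)$ have pmf \eqref{eq:table}. Take four random variables $U_{k,[i]}\sim F_{k,[i]}$, mutually independent and independent of $(I_1,I_2)$, and set
\begin{equation}\label{eq:mixture}
U_k=(1-I_k)U_{k,[0]}+I_kU_{k,[1]}.
\end{equation}
Then $U_1$ and $U_2$ are standard uniform, and their copula is $C_a$.
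\item Conversely, if $C_a$ is a copula, then every $p_{ij}$ is nonnegative, so $C_a$ has the representation in (i).
\end{enumerate}
\end{theorem}

The known admissible interval is now a consequence of the theorem. Since $(1-\pi_k)/\pi_k=|\lambda_k|/\Lambda_k$, the four inequalities $p_{ij}\ge0$ read
\begin{equation}\label{eq:range}
-\min\left(\Lambda_1\Lambda_2,\lambda_1\lambda_2\right)\le a\le\min\left(\Lambda_1|\lambda_2|,|\lambda_1|\Lambda_2\right).
\end{equation}
Two classical families show what Lemma \ref{lem:cone} says in concrete terms.

\begin{example}[FGM]\label{ex:fgm}
The kernel $u(1-u)$ has $\Lambda=1$, $\lambda=-1$ and $\pi=1/2$. The derivative of $\alpha F_{[0]}+\beta F_{[1]}$ is $2\alpha u+2\beta(1-u)$, so the lemma says that an affine function is nonnegative on $[0,1]$ exactly when it is nonnegative at both ends. With this kernel in both margins, $p_{ij}=(1+(-1)^{i+j}a)/4$, and $a$ is admissible if and only if $|a|\le1$.
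\end{example}

\begin{example}[Huang--Kotz]
For $r>0$, the kernel $u(1-u^r)$ has $\Lambda=1$ and $\lambda=-1/r$. The component densities are $(r+1)u^r$ and $(r+1)(1-u^r)/r$. Each vanishes at an endpoint where the other is positive, so neither can offset a negative multiple of the other. With this kernel in both margins, \eqref{eq:range} becomes $-\min(1,r^{-2})\le a\le 1/r$.
\end{example}

\subsection{Sharp bounds for Spearman's rho and Kendall's tau}

The representation also gives a short proof of \cite[Theorem 2]{bw2026}, the bound on Spearman's $\rho_S$. This bound is due to \cite{shubina}; see \cite{amblard} for equal kernels and for the relation $3\tau=2\rho_S$ with Kendall's $\tau$. We measure the separation of the two components in margin $k$ by
$$\gamma_k=\E\left[\sgn\left(U_{k,[1]}-U_{k,[0]}\right)\right]\in[-1,1],$$
a centred population version of the Mann--Whitney statistic \cite{mann}. The next result is also proved in Appendix \ref{app:proofs}.

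\begin{theorem}\label{thm:rho}
Let $g_1,g_2$ be kernels, let $a$ be admissible, and represent $C_a$ as in Theorem \ref{thm:main}. Then
$$\rho_S(C_a)=3\gamma_1\gamma_2\Cov(I_1,I_2),\qquad \tau(C_a)=2\gamma_1\gamma_2\Cov(I_1,I_2).$$
Hence $|\rho_S(C_a)|\le3/4$ and $|\tau(C_a)|\le1/2$. The endpoints of both ranges are attained by $g_1(u)=g_2(u)=\min(u,1-u)$ with $a=\pm1$.
\end{theorem}

In Example \ref{ex:fgm}, for instance, $\gamma_k=-2/3$ and $\Cov(I_1,I_2)=a/4$, which gives the familiar values $\rho_S=a/3$ and $\tau=2a/9$.

\section{Multivariate Sarmanov copulas}\label{sec:multivariate}

Both \eqref{eq:basis} and Lemma \ref{lem:cone} concern one coordinate, so they can be used in any dimension $d\ge2$. Fix kernels $g_1,\dots,g_d$ and real numbers $\theta_S$, indexed by the subsets $S$ of $[d]=\{1,\dots,d\}$, with $\theta_\emptyset=1$ and $\theta_S=0$ for $|S|=1$. Consider
\begin{equation}\label{eq:dvariate}
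C(\bm u)=\sum_{S\subseteq[d]}\theta_S\prod_{k\notin S}u_k\prod_{k\in S}\Lambda_kg_k(u_k),\qquad \bm u\in[0,1]^d,
\end{equation}
where the factors $\Lambda_k$ only fix the scale of the parameters. Put $e_k(0)=-\pi_k$ and $e_k(1)=\pi_k$, and define
$$p(\bm i)=\sum_{S\subseteq[d]}\theta_S\prod_{k\notin S}w_k(i_k)\prod_{k\in S}e_k(i_k),\qquad \bm i\in\{0,1\}^d.$$

In \cite[Theorem 3]{bw2026}, the author shows that Bernoulli mixtures have copulas with an expansion of this type. The next theorem adds that, with the components \eqref{eq:components}, they produce every copula of the form \eqref{eq:dvariate}. For the FGM kernel, it reduces to the parameter constraints of \cite{cambanis} and the correspondence of \cite{bw2022}.

\begin{theorem}\label{thm:dvariate}
Let $g_1,\dots,g_d$ be kernels. The function \eqref{eq:dvariate} is a copula if and only if $p(\bm i)\ge0$ for all $\bm i$. In that case, $p$ is the pmf of a Bernoulli vector $\bm I$ with
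$$\E[I_k]=\pi_k,\qquad \E\left[\prod_{k\in S}\frac{I_k-\pi_k}{\pi_k}\right]=\theta_S,$$
and $C$ is the cdf of the vector $(U_1,\dots,U_d)$ given by \eqref{eq:mixture}, with the $U_{k,[i]}\sim F_{k,[i]}$ mutually independent and independent of $\bm I$.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:basis} into \eqref{eq:dvariate} gives
\begin{equation}\label{eq:d-identity}
C(\bm u)=\sum_{\bm i\in\{0,1\}^d}p(\bm i)\prod_{k=1}^dF_{k,[i_k]}(u_k).
\end{equation}
Taking $\bm u=(1,\dots,1)$ shows that $p$ sums to one. If $p\ge0$, then \eqref{eq:d-identity} is the cdf of $(U_1,\dots,U_d)$, and its margins are uniform by \eqref{eq:dvariate} and $g_k(1)=0$.

For the converse, we show by induction on $d\ge1$ that any $d$-increasing function $K$ of the form \eqref{eq:d-identity}, with arbitrary real coefficients, has nonnegative coefficients. The case $d=1$ is Lemma \ref{lem:cone}. For $d>1$, write $K=H_0F_{d,[0]}+H_1F_{d,[1]}$, where $H_0$ and $H_1$ have the same form in the first $d-1$ variables. For a box $B\subseteq[0,1]^{d-1}$, the increment of $V_{H_0}(B)F_{d,[0]}+V_{H_1}(B)F_{d,[1]}$ over $[v,v']$ is $V_K(B\times[v,v'])\ge0$. The lemma gives $V_{H_i}(B)\ge0$, so the induction hypothesis applies to $H_0$ and $H_1$.

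To identify the moments, put $z_k(i)=(i-\pi_k)/\pi_k$. Summing over $i\in\{0,1\}$, we have $\sum w_k=\sum e_kz_k=1$ and $\sum w_kz_k=\sum e_k=0$. Only the term $S=T$ therefore contributes to $\sum_{\bm i}p(\bm i)\prod_{k\in T}z_k(i_k)$, and this sum equals $\theta_T$. The case $T=\{k\}$ gives $\E[I_k]=\pi_k$.
\end{proof}

\begin{remark}
The construction in \cite[Section 3]{bw2026} allows any two cdfs whose mixture is uniform, but the converse depends on the choice \eqref{eq:components}. For example, the components $u\pm u(1-u)/2$ with $\pi=1/2$, used in both margins, produce only the FGM copulas with $|a|\le1/4$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Among the linear combinations of $u$ and a kernel $g$, the nondecreasing ones form a cone whose edges are spanned by $F_{[0]}$ and $F_{[1]}$. The Bernoulli representation of a Sarmanov copula is its expansion in products of these functions. This explains the choice of $\Lambda$ and $\lambda$, and it explains why admissibility coincides with the existence of the latent Bernoulli vector in every dimension. With several kernels in each margin, the corresponding cone can have more edges than its dimension, and the argument no longer applies as it stands.

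\appendix

\section{Proofs of the bivariate results}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Substitute \eqref{eq:basis} into $C_a(u_1,u_2)=u_1u_2+\theta\cdot\Lambda_1g_1(u_1)\cdot\Lambda_2g_2(u_2)$. The product $F_{1,[i]}(u_1)F_{2,[j]}(u_2)$ receives the coefficient $w_1(i)w_2(j)$ from the first term and $(-1)^{i+j}\pi_1\pi_2\theta$ from the second. Thus, for every real $\theta$,
\begin{equation}\label{eq:identity}
C_a(u_1,u_2)=\sum_{i,j\in\{0,1\}}p_{ij}\,F_{1,[i]}(u_1)F_{2,[j]}(u_2).
\end{equation}

(i) By the law of total probability and independence, the right-hand side of \eqref{eq:identity} is $\p(U_1\le u_1,U_2\le u_2)$. The margins are $C_a(u,1)=C_a(1,u)=u$.

(ii) Let $H_i=p_{i0}F_{2,[0]}+p_{i1}F_{2,[1]}$. By \eqref{eq:increasing} and \eqref{eq:identity}, the function $\sum_i\left(H_i(v')-H_i(v)\right)F_{1,[i]}$ is nondecreasing whenever $v\le v'$. By Lemma \ref{lem:cone}, its two coefficients are nonnegative, so $H_0$ and $H_1$ are nondecreasing. By Lemma \ref{lem:cone} again, their coefficients $p_{ij}$ are nonnegative.
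\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
Take three independent copies of the construction \eqref{eq:mixture}, and mark the second and third with primes. We use the concordance formulas (see \cite{kruskal})
$$\tau=\E\left[\sgn(U_1-U_1')\sgn(U_2-U_2')\right],\qquad \rho_S=3\,\E\left[\sgn(U_1-U_1')\sgn(U_2-U_2'')\right].$$
The first is the definition of $\tau$. In the second, conditioning on $(U_1,U_2)$ turns the right-hand side into $3\,\E[(2U_1-1)(2U_2-1)]$, the correlation of $U_1$ and $U_2$.

Given all the Bernoulli indices, the six variables $U_k,U_k',U_k''$ are independent. The conditional mean of $\sgn(U_k-U_k')$ is $\gamma_k(I_k-I_k')$, by symmetry when $I_k=I_k'$ and by the definition of $\gamma_k$ otherwise. The same holds with double primes. Therefore
\begin{align*}
\tau&=\gamma_1\gamma_2\,\E\left[(I_1-I_1')(I_2-I_2')\right]=2\gamma_1\gamma_2\Cov(I_1,I_2),\\
\rho_S&=3\gamma_1\gamma_2\,\E\left[(I_1-I_1')(I_2-I_2'')\right]=3\gamma_1\gamma_2\Cov(I_1,I_2).
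\end{align*}
A Bernoulli variance is at most $1/4$, so $|\Cov(I_1,I_2)|\le1/4$ and the bounds follow.

The kernel $\min(u,1-u)$ has $\Lambda=1$, $\lambda=-1$ and $\pi=1/2$. Its components $F_{[1]}$ and $F_{[0]}$ are uniform on $[0,1/2]$ and $[1/2,1]$, so $\gamma_1=\gamma_2=-1$. The values $a=\pm1$ are admissible by \eqref{eq:range} and give $\Cov(I_1,I_2)=\pm1/4$.
\end{proof}

\section{Comparison with earlier proofs}\label{app:comparison}

There are two routes to Theorem \ref{thm:main}(i) in \cite{bw2026}. The one in Appendix A of that paper expands $\E[F_{1,[I_1]}(u_1)F_{2,[I_2]}(u_2)]$ into four terms, shows that two of them vanish, and recentres the last to recognize $\theta$. The shorter one specializes the proof of its Theorem 3. It centres first, writing $F_{k,[I_k]}(u)=u+\Lambda_kg_k(u)(I_k-\pi_k)/\pi_k$, and then expands. For part (ii), the paper relies on the criterion $1+a\phi_1\phi_2\ge0$ a.e., which it solves for $a$ within the proof of its Theorem 2. Table \ref{tab:comparison} sets the shorter route beside ours.

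\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}Xl@{}}
\toprule
Claim & Shorter route from \cite{bw2026} & Present proof\\
\midrule
Components are cdfs & Check the sign of their derivatives & Lemma \ref{lem:cone}\\
Joint cdf is $C_a$ & Condition on the indices, centre them, expand, cancel the linear terms, identify the mixed moment & Substitute \eqref{eq:basis} and condition\\
Margins are uniform & Condition on one index & Set one argument to $1$\\
Converse & Pass to the bivariate density, find the extremes of $\phi_1\phi_2$, treat each sign of $a$, solve $p_{ij}\ge0$, compare the intervals & Lemma \ref{lem:cone}, twice\\
\bottomrule
\end{tabularx}
\caption{Steps needed for Theorem \ref{thm:main}.}\label{tab:comparison}
\end{table}

For part (i) alone, the gain over the shorter route is modest, since both arguments rest on bilinearity. Substituting into $C_a$ avoids the centring and creates no terms that must be cancelled. It also keeps \eqref{eq:identity} available when some $p_{ij}$ might be negative, so the lemma that validates the components proves the converse as well. In the earlier route, one could replace the density by difference quotients, as in \cite{amblard}, but one would still have to optimize a product and compare two intervals. Our proof of Theorem \ref{thm:main} computes neither interval.

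For Theorem \ref{thm:rho}, the proof in \cite{bw2026} bounds each kernel by a piecewise linear envelope, integrates the envelopes, inserts \eqref{eq:range}, and applies the arithmetic--geometric mean inequality for each sign of $a$. The factorization in Theorem \ref{thm:rho} reduces these estimates to $|\gamma_k|\le1$ and $|\Cov(I_1,I_2)|\le1/4$.

\end{document}
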